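# Lead–Lag Component Analysis: Provable Recovery of Gaussian Granger Components from Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Granger Component Analysis (KGCA) searches the nonlinear functions of a time series for a latent driver and a latent driven signal. Its recovery theory assumes that the true pair maximizes its objective. We show that this assumption fails for almost every linear Gaussian pair, and we give an objective for which it is a theorem.

Let a Gaussian autoregressive driver–driven pair be mixed with an independent nuisance process by an arbitrary measurable map. The nuisance need only be time-reversible, with maximal correlation below one between its present and its past. At a suitable lag, no pair of nonlinear components outscores the true pair. The only ties are rescalings and at most one observationally equivalent twin. If the two signals have different autoregressive coefficients, the population error of the unsupervised maximizer is within a constant factor of the best supervised error in the same function class.

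The proof uses an index of irreversibility that takes the maximum over independent processes and, for Gaussian processes, is attained by linear components. Under the same nuisance conditions, the index also recovers the non-isolated sources and the graph of a generic acyclic Gaussian network of order at least two, provided the sources are functions of the observation.

## 1 Introduction

Granger causality compares predictions of signals that are already given. In neural and climate recordings, the signals of interest are hidden among many others and must first be found. Granger Component Analysis (GCA) [Dmochowski, 2023] searches for them among linear projections. KGCA [Francis, 2026] widens the search to nonlinear functions. Its appeal is economy: it learns two scalar functions, scores them with linear regressions, and models nothing else in the data.

The basic question is whether such a method can find the true pair. Francis [2026, Theorem 6] proves recovery under a *separation assumption*, which says that every candidate far from the truth has a lower score. She identifies this as the substantive hypothesis and verifies it along one line of candidates in one example. There is good reason to doubt it in general. A rich function class contains powers of the sources, products of sources with nuisance, and all their mixtures, and many of these predict one another well.

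We show that two scalar functions and two linear regressions do suffice for Gaussian pairs, once the score is changed. We measure the asymmetry of the lagged covariance in units of prediction error. On this scale, multiplying by an independent centered signal that is not perfectly predictable always loses. One inequality of this kind eliminates both nuisance products and higher harmonics.

**Contributions.**

1. For arbitrary stationary processes, our index takes the maximum over independent subsystems. For nondegenerate Gaussian processes, it is attained by linear components, with a sharp gap to the nonlinear ones (Theorem 2).
2. We prove separation over all square-integrable components for Gaussian autoregressive pairs. The nuisance must be independent, have a smaller index, and have predictability bounded away from one (Theorem 4).
3. Under the same assumptions, we obtain an oracle inequality that needs no realizability. In a finite dictionary, one eigenproblem and a one-dimensional search achieve it (Theorem 5).
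4. For decodable Gaussian states with reversible nuisance, we recover the whole irreversible subspace. For generic acyclic autoregressions of order at least two, we also recover its sources and graph (Theorem 6).

Proposition 7 shows that the KGCA score itself does not admit such a theorem.

## 2 Related work and background

The population KGCA objective is
$$Q(f,g)=\Delta(f\to g)+\Delta(\tilde g\to\tilde f), \tag{1}$$
where $\Delta$ is the log ratio of reduced to full prediction error and a tilde reverses time. Time reversal was introduced into Granger analysis to guard against mixing artifacts [Haufe et al., 2013]. Winkler et al. [2016] proved that it correctly orients an observed unidirectional linear pair.

Antisymmetric lagged covariances have a long history. Nolte et al. [2006] use them to find interacting sources under *linear* mixing. Ohga et al. [2023] bound a short-time normalized asymmetry, closely related to our index, by thermodynamic affinity. Bhandari [2026] tests the asymmetry of prescribed nonlinear features, and Ji et al. [2025] learn features that approximate entropy production. Our question is which nonlinear features maximize the asymmetry.

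Temporal nonlinear ICA identifies sources by modeling the whole latent state [Hyvärinen and Morioka, 2017; Yao et al., 2022]. Mikulasch and Zenke [2026] obtain affine recovery with nuisance, provided the nuisance is independent of the history given the signal. These results allow nonlinear dynamics, which our exact recovery theorems do not. In exchange, our nuisance is never modeled and may be far more predictable than the signal.

Spectral methods rank features by predictability [Sprekeler et al., 2014]. Klindt et al. [2026] prove linear recovery in this way for isotropic Gaussian dynamics. They also observe that with unequal time constants, harmonics of slow sources displace fast sources. Our results place no condition on the relative time constants.

Theorem 2 is modeled on two classical properties of maximal correlation: Gaussian extremality [Gebelein, 1941] and tensorization [Witsenhausen, 1975]. For a Markov chain at lag one, the inequality defining our index says that the transition operator lies in Arlinskii's class $C(\alpha)$. That class is closed under symmetrized products [see Arlinskii and Zagrebnov, 2010], which already gives non-strict tensorization in this case. Chill et al. [2005] compute the related sector of the Ornstein–Uhlenbeck semigroup. Recovery requires a *strict* loss under products and a form valid for arbitrary memory. We prove both.

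## 3 Lead–Lag Component Analysis

### 3.1 Components and latent model

We observe $x_t=h(X_t)$, where $X$ is a stationary process on a standard Borel space and $h$ is measurable. A *component* is a centered square-integrable real function $f$ of the state, and we write $f_t=f(X_t)$. Every component of $x$ is a component of $X$.

In the pair model, $X_t=(y_t,z_t,n_t)$, where $n$ is the nuisance. Memoryless observation noise is covered by placing i.i.d. variables in $n$.

**(A1)** The pair is a stable autoregression
$$y_t=\sum_{\ell=1}^L a_\ell y_{t-\ell}+\varepsilon_t,\qquad z_t=\sum_{\ell=1}^L b_\ell z_{t-\ell}+\sum_{\ell=1}^L\gamma_\ell y_{t-\ell}+\eta_t, \tag{2}$$
with $\gamma\ne0$ and independent Gaussian white noises of variances $\sigma_\varepsilon^2,\sigma_\eta^2>0$.

**The twin.** One ambiguity is unavoidable. Suppose $\gamma=c(b-a)$ for a scalar $c$. Put
$$y'=z+cy,\qquad z'=y-c'y',\qquad c'=c\sigma_\varepsilon^2/(\sigma_\eta^2+c^2\sigma_\varepsilon^2).$$
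Substitution shows that $(y',z')$ satisfies (A1) with coefficients $(b,a,c'(a-b))$. After a change of $h$, it generates the same observations, so no method can distinguish it from $(y,z)$. We call it the *twin*. For $L=1$ it exists whenever $a\neq b$. For $L\ge2$ it exists only on a null set of parameters.

Let $\mathcal E^\star$ consist of $(y,z)$ and its twin, if there is one, scaled to unit variance and taken with all signs. For nonzero components, define
$$d(f,g)^2=\min_{(f^\star,g^\star)\in\mathcal E^\star}\ \Big\|\tfrac f{\|f\|}-f^\star\Big\|^2+\Big\|\tfrac g{\|g\|}-g^\star\Big\|^2\ \le\ 4.$$

### 3.2 Lead–lag objective

Let $\Psi_{\rm red}(f)$ be the mean squared error of the best linear prediction of $f_t$ from its own $L$ lags. Let $\Psi_{\rm full}(g\mid f)$ be the error for $g_t$ from $L$ lags of both components. For a lag $k\ge1$, we maximize
$$G(f,g)=\frac{\Omega_k(f,g)^2}{\Psi_{\rm red}(f)\,\Psi_{\rm full}(g\mid f)},\qquad \Omega_k(f,g)=\mathbb E[f_0g_k-g_0f_k]. \tag{3}$$

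If $\Sigma$ is the residual covariance of the bivariate regression, then
$$\log G=\log\frac{\Omega_k^2}{\det\Sigma}-\log\frac{\Psi_{\rm red}(f)}{\Sigma_{ff}}-\log\frac{\Sigma_{ff}\Sigma_{gg}}{\det\Sigma}.$$
The first term depends only on the plane spanned by $f$ and $g$. The other two are the feedback and instantaneous-dependence measures of Geweke [1982]. They select the driver and the driven signal within that plane.

### 3.3 Time-reversal index

Let $\Psi(f)=\mathbb E\,\mathrm{Var}(f_1\mid X_0,X_{-1},\dots)$ be the error of the best predictor from the whole latent past. Write $\Psi(f,g)$ for the associated bilinear form. The *index* $\theta_k(X)$ is the least $\theta\ge0$ such that
$$2\,\Omega_k(f,g)\le\theta\,\big(\Psi(f)+\Psi(g)\big)\quad\text{for all components } f,g, \tag{4}$$
and is infinite if there is no such $\theta$. By rescaling, (4) is equivalent to $\Omega_k^2\le\theta^2\Psi(f)\Psi(g)$. The *predictability* $\rho(X)$ is the maximal correlation between present and past:
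$$\rho(X)^2=\sup_f\big(1-\Psi(f)/\|f\|^2\big).$$

**(A2)** The nuisance is stationary and independent of $(y,z)$, with $\rho(n)<1$ and
$$\theta_k(n)<\theta:=|\Omega_k(y,z)|/(\sigma_\varepsilon\sigma_\eta).$$

Call $n$ *reversible* if $(n_0,n_k)$ and $(n_k,n_0)$ have the same law for every $k$. Then all its indices vanish. Examples include i.i.d. noise, scalar Gaussian processes, Markov chains in detailed balance, and independent collections of these. For independent reversible nuisance with $\rho(n)<1$, (A2) holds at some lag $k\le L$, however weak the coupling is (Proposition 3).

### 3.4 Optimization

Let $\phi=(\phi_1,\dots,\phi_M)$, with $M\ge2$, be linearly independent components of $x$. Centered kernel sections and random Fourier features are typical choices.

> **Algorithm 1: one ordered pair**
>
> 1. Regress $\phi(x_t)$ on its $L$ lags and let $\Sigma_\phi$ be the residual covariance. Set $\Gamma=\mathbb E[\phi(x_0)\phi(x_k)^\top]$.
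> 2. Find a top eigenvector of the Hermitian problem $-i(\Gamma-\Gamma^\top)w=\lambda\Sigma_\phi w$.
> 3. Let $W$ be the span of the real and imaginary parts of $w^\top\phi$. Return a maximizer of $G$ on $W\times W$.

For a given $f\in W$, the best $g$ is the one whose bivariate residual is uncorrelated with that of $f$. Step 3 therefore maximizes a rational function of one variable.

### 3.5 Theoretical properties and scope of recovery

Appendix B contains the full statements and proofs.

**Nonlinearity does not increase the index.** For independent processes, $\theta_k(U,N)=\max\{\theta_k(U),\theta_k(N)\}$. Sums of products of centered components lose at least the factor
$$\kappa=\frac{2\rho}{1+\rho^2}, \tag{5}$$
which is below one when $\rho<1$. The higher Hermite components of a Gaussian process lose the same factor (Theorem 2).

**Separation.** Set $m=2$ if $a\ne b$ and $m=4$ if $a=b$. Under (A1) and (A2), all nonzero components satisfy
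$$K^{-1}d(f,g)^m\ \le\ 1-\frac{G(f,g)}{\theta^2}\ \le\ K\,d(f,g)^2 \tag{6}$$
(Theorem 4). The constant $K$ does not depend on the mixing map or on any dimension.

**Recovery without realizability.** Under the same assumptions, suppose a function class contains a pair at distance $\delta$ from $\mathcal E^\star$. Then a maximizer of $G$ in that class satisfies $d^m\le K\delta^2$. So does the output of Algorithm 1 when the class is the span of the dictionary (Theorem 5). This covers noisy and non-invertible observations.

**Networks.** Suppose a nondegenerate Gaussian state is a function of the observation, and the nuisance is independent and reversible with $\rho(n)<1$. Symmetrizing time in the part already recovered exposes the next irreversible part. Iterating recovers the whole irreversible subspace. For generic acyclic autoregressions with $L\ge2$ and independent innovations, this determines every non-isolated source and every edge (Theorem 6).

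**Nonlinear dynamics.** Every coupled Markov driver–driven pair with positive, conditionally independent transitions has a positive index (Proposition 3). With independent reversible nuisance and $\rho(X)<1$, components that nearly attain the index are therefore nearly functions of that pair alone. In this generality we do not separate the driver from the driven signal.

## 4 Examples

These examples are exact calculations. We report no numerical experiments.

**Masked sources.** Francis [2026, Appendix E.1] takes $a=b=0$, $L=1$, $\sigma_\varepsilon=1$ and $\sigma_\eta=1/2$, and multiplies both sources by observed random signs. Here $\theta^2=4\gamma^2$ and there is no twin. By Theorem 4, the true pair is the only maximizer of $G$ among all square-integrable components, up to scale. This remains true if the signs are symmetric two-state Markov chains with an arbitrarily small positive switching probability.

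**The factor $\kappa$ is sharp.** Let $s_t=\rho e^{i\omega}s_{t-1}+e_t$, with $0<\rho<1$ and circular complex Gaussian noise. For the real and imaginary parts of $s^j$, the ratio $2\Omega_1/(\Psi(f)+\Psi(g))$ equals $2\rho^j\sin(j\omega)/(1-\rho^{2j})$. The value at $j=2$ is $\kappa\cos\omega$ times the value at $j=1$, and this factor tends to $\kappa$ as $\omega\to0$.

**Some condition on the nuisance is necessary.** Let $n_t=rn_{t-1}+e_t$ with $0<r<1$. Take centered i.i.d. noise with variance one, third moment $\mu\ne0$ and finite fourth moment. Then $v=n^2-\mathbb En^2-\mu n$ satisfies
$$v_t=r^2v_{t-1}+\mu(r^2-r)n_{t-1}+e_t',\qquad e'_t=2rn_{t-1}e_t+e_t^2-1-\mu e_t.$$
The noise $e'$ is white and uncorrelated with $e$. So $(n,v)$, which comes from a single source, has the lagged covariances of a model (2). If both are present, no score based on a pair's lagged covariances can distinguish them.

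## 5 Conclusion

A Gaussian Granger pair can be identified from nonlinear mixtures by optimizing two scalar functions against linear predictors, without modeling reversible nuisance of predictability below one. The score that achieves this is lead–lag asymmetry divided by prediction error. Its separation property is proved rather than assumed, and its ties are exactly the representations that no method can distinguish. Exact recovery for non-Gaussian dynamics and finite-sample rates for this score remain open.

# Appendix

## A Full algorithm

Algorithm 2 is a population procedure that uses only the law of $x$. Define
$$T_jf=\mathbb E[f_j\mid x_0]\quad(j\in\mathbb Z),\qquad \Psi_{\rm obs}(f)=\mathbb E\,\mathrm{Var}(f_1\mid x_0,x_{-1},\dots).$$
Given a finite-dimensional space $\mathcal U$ of recovered components, let $u_t$ collect a basis of it and let $p$ be the density of $(u_0,u_k)$. Define the *deflated asymmetry*
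$$\Omega_k^{\mathcal U}(f,g)=\mathbb E\Big[\frac12\Big(1+\frac{p(u_k,u_0)}{p(u_0,u_k)}\Big)(f_0g_k-g_0f_k)\Big]. \tag{7}$$
The weight is one when $\mathcal U=\{0\}$.

> **Algorithm 2: all irreversible components**
>
> 1. Set $\mathcal U=\{0\}$.
> 2. If $\Omega_k^{\mathcal U}$ vanishes identically for every $k\ge1$, return $\mathcal U$.
> 3. Choose a lag at which it does not. Maximize $\Omega_k^{\mathcal U}(f,g)/(\Psi_{\rm obs}(f)+\Psi_{\rm obs}(g))$ over all components of $x$.
> 4. Replace $\mathcal U$ by the smallest space that contains $\mathcal U$, $f$ and $g$ and is invariant under every $T_j$. Go to step 2.

## B Proofs and Derivations

### B.1 Notation and operators

Fix $k$. Let $H(X)$ be the complex Hilbert space of centered square-integrable functions of $X_0$. Define operators $C$ and $F$ by
$$C\zeta=\mathbb E[\zeta_k\mid X_0],\qquad \langle\zeta,F\zeta\rangle=\mathbb E\big|\mathbb E[\zeta_1\mid X_0,X_{-1},\dots]\big|^2.$$
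Since $X_0$ is part of the past of time $k$,
$$C^*C\le F\le\rho(X)^2I.$$
Put $S=C+C^*$ and $A=-i(C-C^*)$. For $\zeta=f+ig$,
$$\langle\zeta,A\zeta\rangle=2\Omega_k(f,g),\qquad\langle\zeta,(I-F)\zeta\rangle=\Psi(f)+\Psi(g). \tag{8}$$
Say that a subspace has *level* $\theta$ if $\pm A\le\theta(I-F)$ on it. By (8), $\theta_k(X)$ is the least level of $H(X)$.

If $X=(U,N)$ with $U$ and $N$ independent, then
$$H(X)=H(U)\oplus H(N)\oplus\big(H(U)\otimes H(N)\big). \tag{9}$$
Conditional expectations factor over independent processes. Hence $C$ and $F$ preserve the three summands and act on the last as $C_U\otimes C_N$ and $F_U\otimes F_N$. In particular, $\rho(X)=\max\{\rho(U),\rho(N)\}$.

### B.2 Products lose irreversibility

**Lemma 1 (Product inequality).** *Let $0\le\rho\le1$ and $\kappa=2\rho/(1+\rho^2)$. For $j=1,2$, suppose that $C_j^*C_j\le F_j\le\rho^2I$ and put $S_j=C_j+C_j^*$. Let $A_j$ be any self-adjoint operators with $\pm A_j\le\theta(I-F_j)$. Then*
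$$\pm\tfrac12(A_1\otimes S_2+S_1\otimes A_2)\le\kappa\theta\,(I-F_1\otimes F_2). \tag{10}$$
*If $A_j=-i(C_j-C_j^*)$, then $\frac12(A_1\otimes S_2+S_1\otimes A_2)=-i(C-C^*)$ for $C=C_1\otimes C_2$.*

*Proof.* For a unit vector $\zeta$, let $t=\langle\zeta,F_j\zeta\rangle^{1/2}\le\rho$. The function $2t/(1+t^2)$ increases on $[0,1]$, so
$$|\langle\zeta,S_j\zeta\rangle|\le2\|C_j\zeta\|\le2t\le\kappa(1+t^2).$$
Thus $\pm S_j\le\kappa(I+F_j)$.

Next, $\pm P\le P'$ and $\pm R\le R'$ imply $\pm P\otimes R\le P'\otimes R'$. Indeed,
$$2(P'\otimes R'-P\otimes R)=(P'+P)\otimes(R'-R)+(P'-P)\otimes(R'+R)\ge0,$$
and we may replace $P$ by $-P$. The left side of (10) is therefore at most
$$\tfrac{\kappa\theta}2\big[(I-F_1)\otimes(I+F_2)+(I+F_1)\otimes(I-F_2)\big]=\kappa\theta(I-F_1\otimes F_2).$$
The last assertion follows by expanding the products. □

### B.3 Tensorization and Gaussian extremality

Call a centered stationary Gaussian process in $\mathbb R^q$ *nondegenerate* if its one-step prediction error from the whole past has nonsingular covariance.

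**Theorem 2 (Properties of the index).** *Let $X=(U,N)$, where $U$ and $N$ are independent stationary processes.*

*(a) $\theta_k(X)=\max\{\theta_k(U),\theta_k(N)\}$.*

*(b) If $U$ is nondegenerate Gaussian, then $\rho(U)<1$ and linear components attain $\theta_k(U)$. Their orthogonal complement in $H(U)$ has level $\kappa\theta_k(U)$, with $\kappa$ computed from $\rho(U)$.*

*(c) Suppose that $\rho=\rho(X)<1$ and $\theta_k(N)<\theta=\theta_k(U)$. Put $\theta'=\max\{\theta_k(N),\kappa\theta\}<\theta$, with $\kappa$ computed from $\rho$. Let $\Pi$ be the orthogonal projection onto $H(U)$ or, if $U$ is nondegenerate Gaussian, onto its linear components. If $\Psi(f)+\Psi(g)=2$ and $\Omega_k(f,g)\ge(1-\epsilon)\theta$, then*
$$\|f-\Pi f\|^2+\|g-\Pi g\|^2\le\frac{2\theta\,\epsilon}{(\theta-\theta')(1-\rho^2)}. \tag{11}$$

*Proof.* (a) The first two summands of (9) give the lower bound. If the maximum is finite, Lemma 1 shows that the third summand has level $\kappa$ times that maximum, and $\kappa\le1$.

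(b) Let $\mathcal L$ be the complex span of the linear components. We use two standard facts [Janson, 1997, Chapter 4].

- $H(U)$ is the orthogonal sum of the symmetric tensor powers of $\mathcal L$ of degrees $j\ge1$.
- Conditional expectation given a closed Gaussian subspace acts in degree $j$ as the $j$-th tensor power of the orthogonal projection onto that subspace.

Hence $C$ and $F$ act in degree $j$ as $C_{\mathcal L}^{\otimes j}$ and $F_{\mathcal L}^{\otimes j}$, where $C_{\mathcal L}$ and $F_{\mathcal L}$ are their restrictions to $\mathcal L$. Nondegeneracy gives $\rho(U)^2=\|F_{\mathcal L}\|<1$.

Let $\theta_{\mathcal L}$ be the least level of $\mathcal L$. It is attained because $\mathcal L$ is finite-dimensional. Every tensor power satisfies $C^*C\le F\le\rho(U)^2I$. If $\mathcal L^{\otimes(j-1)}$ has level $\theta_{\mathcal L}$, then Lemma 1 gives $\mathcal L^{\otimes j}$ the level $\kappa\theta_{\mathcal L}\le\theta_{\mathcal L}$. By induction and restriction to symmetric tensors, every degree $j\ge2$ has level $\kappa\theta_{\mathcal L}$.

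(c) The index is finite because $\|A\|\le2$ and $I-F\ge(1-\rho^2)I$. By the preceding arguments, $\Pi$ commutes with $A$ and $F$, its range has level $\theta$, and its kernel has level $\theta'$. Let $\zeta=f+ig$, $\zeta^\perp=\zeta-\Pi\zeta$ and $E=\langle\zeta^\perp,(I-F)\zeta^\perp\rangle$. By (8),
$$2(1-\epsilon)\theta\le\langle\zeta,A\zeta\rangle\le\theta(2-E)+\theta'E.$$
So $E\le2\theta\epsilon/(\theta-\theta')$. Since $E\ge(1-\rho^2)\|\zeta^\perp\|^2$, (11) follows. □

### B.4 One-way coupling has a positive index

Part (a) below is close to Theorem 2 of Winkler et al. [2016]. We give a proof because its argument is used again later.

**Proposition 3 (Coupling is visible).**

*(a) Under (A1), $\Omega_k(y,z)\ne0$ for some $1\le k\le L$.*

*(b) Let $(y,z)$ be a stationary Markov chain with a positive transition density $p(y'\mid y)\,q(z'\mid y,z)$ with respect to a product of $\sigma$-finite measures. If $q$ is not almost everywhere a function of $(z,z')$ alone, then $\theta_1(y,z)>0$.*

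*Proof.* (a) Suppose not. Then the covariance matrices at lags $0,\dots,L$ are symmetric, so a Gaussian window of length $L+1$ has the law of its reversal. The process and its reversal are both Markov of order $L$, so they have the same law. Hence the cross-spectrum is real.

Now $z$ is a filter of $y$ plus a process independent of $y$. The transfer function is
$$R(w)=\frac{\sum_\ell\gamma_\ell w^\ell}{1-\sum_\ell b_\ell w^\ell},$$
which is analytic on the closed unit disc and has $R(0)=0$. The cross-spectrum equals $R$ times the positive spectrum of $y$. So $R$ is real on the circle, hence constant, hence zero. This contradicts $\gamma\neq0$.

(b) Suppose $\theta_1=0$. Then two consecutive states have a symmetric joint law. The stationary density $\pi$ is positive, and almost everywhere
$$\pi(y,z)\,p(y'\mid y)\,q(z'\mid y,z)=\pi(y',z')\,p(y\mid y')\,q(z\mid y',z').$$
Integrating out $z$ and $z'$ gives $\pi(y)p(y'\mid y)=\pi(y')p(y\mid y')$. Dividing the two identities gives
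$$\pi(z\mid y)\,q(z'\mid y,z)=\pi(z'\mid y')\,q(z\mid y',z').$$
The right side does not involve $y$, so the left side is a function of $(z,z')$ alone. Normalizing in $z'$ shows that the same holds for $q$. □

### B.5 Separation

Recall that $m=2$ if $a\ne b$ and $m=4$ if $a=b$. In this section and the next, $K$ and the constants in $O(\cdot)$ depend only on the parameters of (2), on $k$, and on $\rho(n)$ and $\theta_k(n)$. The value of $K$ may change from line to line.

**Theorem 4 (Separation over all components).** *Assume (A1) and (A2). For all nonzero components $f,g$ of $X$, and hence of $x=h(X)$ for every measurable $h$,*
$$K^{-1}d(f,g)^m\le1-G(f,g)/\theta^2\le K\,d(f,g)^2.$$
*In particular, $G\le\theta^2$, with equality exactly at rescalings of the true pair and of its twin, if there is one.*

*Proof.* **Step 1: the maximum.** If $(f,g)^\top=B(y,z)^\top$ for a $2\times2$ matrix $B$, then
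$$\Omega_k(f,g)=\det B\cdot\Omega_k(y,z),\qquad\Psi(f)\Psi(g)\ge(\det B)^2\sigma_\varepsilon^2\sigma_\eta^2.$$
Equality holds in the second relation when $\Psi(f,g)=0$. By Theorem 2(a,b), it follows that $\theta_k(X)=\theta$. Linear predictors cannot beat the best predictor, so for all components,
$$G(f,g)\le\frac{\Omega_k(f,g)^2}{\Psi(f)\Psi(g)}\le\theta^2.$$
For a pair in $\mathcal E^\star$, both linear predictors are optimal and $\Psi(f,g)=0$. Hence $G=\theta^2$ there.

**Step 2: a near-maximizer is nearly linear.** Write $G(f,g)=(1-\epsilon)\theta^2$. Since $d\le2$, it suffices to prove the lower bound when $\epsilon$ is below a small constant. Rescale so that $\Psi(f)=\Psi(g)=1$ and $\Omega_k(f,g)\ge0$. Both factors in the denominator of $G$ are then at least one, and $\Omega_k\le\theta$. Therefore
$$\Omega_k(f,g)^2\ge(1-\epsilon)\theta^2,\qquad\Psi_{\rm red}(f)\le(1-\epsilon)^{-1}\le1+2\epsilon. \tag{12}$$
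Write $f=f^\parallel+f^\perp$ and $g=g^\parallel+g^\perp$, where the parallel parts are the projections onto the span of $y$ and $z$. By (11),
$$\|f^\perp\|^2+\|g^\perp\|^2=O(\epsilon).$$

Let $r=\Psi(f,g)$. Applying the index inequality to $(f,g-rf)$ gives $\Omega_k(f,g)^2\le\theta^2(1-r^2)$, so $r^2\le\epsilon$. The form $\Psi$ splits over the parallel and perpendicular parts. Hence
$$\Psi(f^\parallel)=1-O(\epsilon),\qquad\Psi(g^\parallel)=1-O(\epsilon),\qquad\Psi(f^\parallel,g^\parallel)=O(\sqrt\epsilon). \tag{13}$$

**Step 3: the linear part of $f$ is nearly a driver.** For every $j\in\mathbb Z$, the conditional expectation $\mathbb E[f^\parallel_j\mid X_0]$ is linear in $(y_0,z_0)$. So $f^\parallel$ and $f^\perp$ are uncorrelated at all lags, and every autoregressive residual of $f$ splits orthogonally. This gives $\Psi_{\rm red}(f)\ge\Psi_{\rm red}(f^\parallel)+\Psi(f^\perp)$. With (12),
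$$\Psi_{\rm red}(f^\parallel)-\Psi(f^\parallel)\le2\epsilon. \tag{14}$$

Write $f^\parallel=\alpha y+\beta z$. Its best predictor has coefficients $(\alpha a+\beta\gamma,\ \beta b)$ on the lags of $(y,z)$. A predictor from its own lags has coefficients $(\alpha p,\beta p)$ for some $p\in\mathbb R^L$. Let $\mu>0$ be the least eigenvalue of the covariance of the $2L$ lags. Then
$$\Psi_{\rm red}(f^\parallel)-\Psi(f^\parallel)\ge\mu\min_p\big(|\alpha a+\beta\gamma-\alpha p|^2+|\beta b-\beta p|^2\big)=\mu\,\frac{\beta^2\,|\alpha(a-b)+\beta\gamma|^2}{\alpha^2+\beta^2}.$$
By (13), $(\alpha,\beta)$ lies within $O(\epsilon)$ of the ellipse $\alpha^2\sigma_\varepsilon^2+\beta^2\sigma_\eta^2=1$. So (14) yields
$$|\beta|\cdot|\alpha(a-b)+\beta\gamma|=O(\sqrt\epsilon). \tag{15}$$
There are three cases.

- If $a-b$ and $\gamma$ are linearly independent, the second factor in (15) is bounded below. Then $\beta=O(\sqrt\epsilon)$.
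- If $\gamma=c(b-a)$, then (15) reads $|\beta|\,|\alpha-c\beta|=O(\sqrt\epsilon)$. These factors have no common zero on the ellipse, so one of them is $O(\sqrt\epsilon)$. They vanish at the multiples of $y$ and of the twin driver, respectively.
- If $a=b$, then (15) gives $\beta=O(\epsilon^{1/4})$.

In each case $f^\parallel=f^\star+O(\epsilon^{1/m})$, where $(f^\star,g^\star)$ is a member of $\mathcal E^\star$ rescaled to be $\Psi$-orthonormal.

**Step 4: the driven component.** By (13), $\Psi(f^\star,g^\parallel)=O(\epsilon^{1/m})$ and $\Psi(g^\parallel)=1-O(\epsilon)$. Hence $g^\parallel=\pm g^\star+O(\epsilon^{1/m})$. The perpendicular parts are $O(\sqrt\epsilon)$. Scaling to unit variance is Lipschitz here, because $f,g,f^\star,g^\star$ all have norm at least one. Therefore $d(f,g)=O(\epsilon^{1/m})$, which is the lower bound.

**Step 5: the upper bound.** Near a point of $\mathcal E^\star$, $G$ is a rational function of finitely many lagged covariances, with denominators bounded away from zero. Each covariance is a quadratic form in $(f,g)$ of norm at most one. So $G$ has second derivative bounded by $K$ on a ball of radius $1/K$ in the space of pairs of components. Its first derivative vanishes at the center, which is a global maximum. Taylor's theorem gives the bound when $d\le1/K$. For larger $d$ it follows from $G\ge0$. □

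### B.6 Oracle inequality and consistency

**Theorem 5 (Recovery without realizability).** *Assume (A1) and (A2). Let $\mathcal F$ be a nonempty class of nonzero components of $x$, and put $\delta=\inf_{f,g\in\mathcal F}d(f,g)$.*

*(a) If $\hat f,\hat g\in\mathcal F$ and $G(\hat f,\hat g)\ge\sup_{\mathcal F\times\mathcal F}G-\xi\theta^2$, then $d(\hat f,\hat g)^m\le K(\delta^2+\xi)$.*

*(b) If $\mathcal F$ consists of the nonzero elements of the span of a dictionary $\phi$, the output of Algorithm 1 satisfies $d^m\le K\delta^2$.*

*(c) If, in addition, $x$ is ergodic and Algorithm 1 uses the sample covariances of $T$ observations with this fixed dictionary, then $\limsup_{T\to\infty}d^m\le K\delta^2$ almost surely.*

*Proof.* (a) The upper bound in Theorem 4 gives $\sup G\ge(1-K\delta^2)\theta^2$. Now apply the lower bound to $(\hat f,\hat g)$.

(b) We may assume that $\delta$ is small. Let $\Psi_\phi(f)$ be the error of linear prediction from $L$ lags of the whole dictionary. The top eigenvalue in step 2 is
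$$\lambda=\max_{f,g}\frac{2\Omega_k(f,g)}{\Psi_\phi(f)+\Psi_\phi(g)}=\max_{f,g}\frac{\Omega_k(f,g)}{\sqrt{\Psi_\phi(f)\Psi_\phi(g)}}.$$
Since $\Psi_\phi(f)\le\Psi_{\rm red}(f)$ and $\Psi_\phi(g)\le\Psi_{\rm full}(g\mid f)$, we have $\lambda^2\ge\sup G\ge(1-K\delta^2)\theta^2$.

Let $f+ig=w^\top\phi$, scaled so that $\Psi(f)+\Psi(g)=2$. Because $\Psi_\phi\ge\Psi$, we have $\Omega_k(f,g)\ge\lambda$. By (11), $f^\perp$ and $g^\perp$ are $O(\delta)$. Thus $f^\parallel$ and $g^\parallel$ are bounded and satisfy $\Omega_k(f^\parallel,g^\parallel)\ge\theta/2$.

By the determinant formula in Step 1 above, $y$ and $z$ are combinations of $f^\parallel$ and $g^\parallel$ with bounded coefficients. The same combinations of $f$ and $g$ lie in $W$ and are within $O(\delta)$ of $y$ and $z$. Apply (a) to $W$.

(c) The covariance of $(\phi(x_0),\dots,\phi(x_L))$ is nonsingular. Indeed, the variance of a nonzero combination is at least the value of $\Psi$ at its latest nonzero term.

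By the ergodic theorem, the sample covariance form is almost surely within a factor $1+o(1)$ of this one. Prediction errors are minima of these forms, so they agree up to the same factor, uniformly over the span of the dictionary. Likewise, the sample value of $\Omega_k(f,g)$ has error $o(1)\|f\|\|g\|$. Both maximizations are therefore solved up to $o(1)$ in population terms. The proof of (b) applies with $\delta^2+o(1)$ in place of $\delta^2$. □

### B.7 Recovery of networks

Let $s$ be a nondegenerate Gaussian process in $\mathbb R^q$ and let $\mathcal L$ now denote its real linear components. Suppose that $x_t=h(s_t,n_t)$, with $n$ independent of $s$, and that $s_t$ is a function of $x_t$. Then each $T_j$ maps $\mathcal L$ to itself, and $T_{-j}=T_j^*$.

A *block* is a subspace of $\mathcal L$ invariant under every $T_j$. Its orthogonal complement is also a block, and the two generate independent Gaussian processes. A block is *reversible* if $T_j=T_{-j}$ on it for all $j$. Sums of reversible blocks are reversible, so there is a largest one, $\mathcal L_{\rm rev}$. Its orthogonal complement $\mathcal L_{\rm irr}$ is the *irreversible subspace*.

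**Theorem 6 (Latent networks).** *In this setting, let $n$ be stationary and reversible with $\rho(n)<1$.*

*(a) Algorithm 2 stops after at most $q/2$ rounds and returns $\mathcal L_{\rm irr}$.*

*(b) Fix a directed acyclic graph and $L\ge2$. Let $s$ be a stable autoregression of order $L$ with independent innovations, in which each source depends on its own lags and those of its parents. For Lebesgue-almost every choice of coefficients, $\mathcal L_{\rm irr}$ is the span of the non-isolated sources. Up to order and scale, these sources form the only basis of $\mathcal L_{\rm irr}$ with an acyclic Granger graph and uncorrelated innovations. They and their graph are therefore recovered from the law of $x$.*

*Proof.* (a) We show by induction that $\mathcal U$ is a block inside $\mathcal L_{\rm irr}$. Let $s'$ be the process generated by $\mathcal U^\perp$, and put $r=(s',n)$. Then $X=(u,r)$ with $u$ and $r$ independent.

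The density in (7) is positive by nondegeneracy. The weight symmetrizes the law of $(u_0,u_k)$. It preserves the one-time marginals, the law of $r$, and the independence of $u$ and $r$. It therefore replaces $C_u$ by $S_u/2$. On the three summands of (9), the form $2\Omega_k^{\mathcal U}$ is represented by
$$0,\qquad A_r,\qquad\tfrac12S_u\otimes A_r.$$

By Theorem 2(a), $\theta_k(r)=\theta_k(s')$. So $\Omega^{\mathcal U}_k$ vanishes if $\theta_k(s')=0$.

Suppose instead that $\theta_k(s')>0$. Lemma 1 with $A_1=0$ gives the third summand the level $\kappa\theta_k(s')<\theta_k(s')$. The maximizers of $\Omega_k^{\mathcal U}(f,g)/(\Psi(f)+\Psi(g))$ thus lie in $H(r)$. By Theorem 2(b,c), they exist and are linear in $s'$. Since $\Psi_{\rm obs}\ge\Psi$, with equality on $\mathcal L$, step 3 has exactly the same maximizers.

Removing their parts in $\mathcal L_{\rm rev}$ leaves the numerator unchanged. It strictly lowers the denominator unless those parts vanish. Hence $f,g\in\mathcal L_{\rm irr}\cap\mathcal U^\perp$. They are linearly independent because $\Omega_k(f,g)\neq0$. So step 4 produces a block inside $\mathcal L_{\rm irr}$ whose dimension is larger by at least two.

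At termination, $\theta_k(s')=0$ for every $k$. Then $\mathcal U^\perp$ is reversible, and $\mathcal U=\mathcal L_{\rm irr}$.

(b) Define linear maps $B_\ell$ on $\mathcal L$ by
$$\mathbb E[f_t\mid s_{t-1},s_{t-2},\dots]=\sum_{\ell=1}^L(B_\ell f)_{t-\ell}.$$
We first claim that, for almost all coefficients, every subspace invariant under all $B_\ell$ is spanned by a set of sources closed under taking parents.

The map $B_1$ is triangular and generically has distinct diagonal entries. Its eigenvectors then have the form
$$v_j=s^j+(\text{a combination of strict ancestors of } j).$$
Any invariant subspace is spanned by $\{v_j:j\in I\}$ for some set $I$.

Consider an edge $i\to j$. Raising its lag-two coefficient by one adds $s^i$ to $B_2v_j$, and the $v_i$-coordinate of $s^i$ is one. So the $v_i$-coordinate of $B_2v_j$ is nonzero for almost all coefficients. Invariance under $B_2$ then forces $i\in I$ whenever $j\in I$. For such a set $I$, the $v_j$ and the $s^j$ span the same space. This proves the claim.

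A block is independent of its complement, so its predictors use only its own lags. Thus a block and its complement are both invariant under every $B_\ell$. By the claim, they are spanned by complementary sets of sources, each closed under taking parents. Hence every block is spanned by a union of connected components of the graph.

An isolated source spans a reversible block. Suppose that a connected component with at least two nodes were reversible, and let $y$ be a root of it. Every other source in that component is a stable, strictly causal filter of $y$ plus a process independent of $y$. The cross-spectra are real, so these filters vanish, as in Proposition 3(a). Then $y$ alone spans a block, which is a contradiction. So $\mathcal L_{\rm irr}$ is the span of the non-isolated sources.

Finally, take a basis of $\mathcal L_{\rm irr}$ with an acyclic graph and uncorrelated innovations, and order it topologically. For each $j$, its first $j$ vectors span an invariant subspace. By the claim, this subspace is spanned by $j$ sources. So the basis generates the same flag as some ordering of the sources. Both bases are orthogonal for $\Psi(\cdot,\cdot)$, and therefore they agree up to scale. □

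### B.8 The KGCA objective is generically not separated

Let $Q_\tau$ be the objective (1) on unit-variance components, with the penalty $\tau\|w\|^2$ added to each prediction risk, as in Francis [2026, Appendices B.8–B.9].

**Proposition 7 (Failure of separation for $Q_\tau$).** *For every $L$ and almost every parameter in (A1), the true pair is not a local maximizer of $Q_\tau$, even among linear functions of $(y,z)$. This holds for $\tau=0$ and for all but finitely many $\tau>0$.*

*Proof.* Keep the driver $y$ fixed and let the driven component be $z+cy$, both scaled to unit variance. Take $\tau=0$ first. The reversed-time gain does not depend on $c$, because its target and its predictor spans do not. The forward gain is
$$\log\Psi_{\rm red}(z+cy)-\log(\sigma_\eta^2+c^2\sigma_\varepsilon^2).$$
Let $p$ be the optimal reduced coefficients for $z$. By the envelope theorem, the derivative at $c=0$ is
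$$\frac2{\Psi_{\rm red}(z)}\ \mathbb E\Big[\Big(z_t-\sum_\ell p_\ell z_{t-\ell}\Big)\Big(y_t-\sum_\ell p_\ell y_{t-\ell}\Big)\Big].$$
By the Yule–Walker equations, this is a rational function of the parameters.

Take $a=0$, $b=(b_1,0,\dots,0)$ and $\gamma=(\gamma_1,0,\dots,0)$. Then $p=b$, and the expectation equals $-b_1\gamma_1\sigma_\varepsilon^2$. So the derivative is not identically zero, and it vanishes only on a null set.

For parameters outside that set, the corresponding derivative of $Q_\tau$ is rational in $\tau$ and nonzero at $\tau=0$. It therefore has finitely many zeros. □

## C Discussion

**What is assumed.** Exact recovery uses Gaussian latent signals and independent nuisance. It uses no smoothness of the mixing map, no decodability of the nuisance, and no nonstationarity. The bounds weaken as $\rho\to1$ or as the index of the nuisance approaches that of the pair, as (11) shows. The condition $L\ge2$ in Theorem 6(b) cannot be dropped, because twins are generic when $L=1$.

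**What is not claimed.** Theorem 5(c) gives consistency for a fixed dictionary, without a rate. Algorithm 2 is an identification procedure, and we do not analyze the estimation of its weights or regressions. As in GCA and KGCA, the recovered edges describe prediction and need not describe the effects of interventions.
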